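# Functional data analysis with informative observation times and informative dropout: minimax rates from sparse to dense follow-up

Claude

*Autonomous unpublished manuscript*

## Abstract

In a longitudinal study, an unobserved frailty may affect how often a subject is seen, when the subject drops out, and the outcome itself. We determine how well the mean and covariance functions of the full cohort can be estimated when the last two dependences are nonparametric.

We assume a scalar frailty with density bounded above and below on a compact subinterval of $(0,\infty)$. Given the frailty, visits are Poisson with frequency of order $m$, and visits, dropout and outcomes are independent. Dropout has a bounded density, and completion is confirmed with probability bounded below. The mean and covariance are smoother than Lipschitz in time, and the dropout law and the outcome moments have smoothness $\alpha,\beta>1/2$ in the frailty.

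For $n$ subjects and every $m\ge1$, we find the minimax integrated squared error of both functions up to constants. It is attained by one set of signed subject weights that does not use the dropout times, and observing those times cannot improve it. The rate has a phase transition at $s=\alpha+\beta=2$. Root-$n$ estimation is possible if and only if $m$ is at least of order $n^{1/s}/\log n$ for $s<2$, $n^{1/2}$ for $s=2$, and $n^{1/2}(\log n)^{1-s}$ for $s>2$.

**Keywords:** functional data analysis; informative dropout; informative observation times; minimax rate; shared frailty

## 1 | INTRODUCTION

Methods for sparse functional data pool observations across subjects. They rely on the subjects seen at a given time being representative of the cohort. This fails when prognosis is related to the frequency of visits, and it fails again when prognosis is related to leaving the study.

The Parkinson's disease study analyzed by Weaver et al. (2023) illustrates the first problem: reporting was voluntary, and patients with milder symptoms reported more often. Those authors used a shared frailty model with an unspecified effect of the frailty on the outcome, and they assumed independent censoring. They closed by asking whether subject weights could also correct for informative dropout. Voluntary reporting makes that question harder, because a participant who leaves rarely says when.

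Existing approaches restrict the dependence. Classical shared parameter models are parametric (Wu & Carroll, 1988). Following Wang et al. (2001), Sun et al. (2007) and Zhou et al. (2013) allow flexible censoring but specify how the latent variables enter the outcome. For functional data, Sang et al. (2025) assume that observed history explains the visits, Xu et al. (2024) use jointly Gaussian latent processes, and Aue et al. (2026) treat dropout for Gauss–Markov outcomes. Unrecorded departure times have been modeled parametrically since Schmittlein et al. (1987). The sparse to dense theory of Cai and Yuan (2011) and Zhang and Wang (2016) concerns noninformative sampling.

In this paper, we answer the question of Weaver et al. (2023) for a bounded scalar frailty, under conditional independence, positivity and smoothness conditions (Assumptions 1–5). We construct the weights and prove that no estimator has a better rate, at any visit frequency. Three conclusions follow.

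1. Dropout times need not be recorded. It is enough to confirm completion for a positive fraction of subjects at each frailty level.
2. Smoothness in time beyond Lipschitz continuity, which governs the classical rates, does not enter the minimax rate.
3. Smoothness in the frailty improves the power of $m$ only up to $\alpha+\beta=2$. Beyond that point the error is set by subjects who leave after a few visits, and root-$n$ estimation needs about $\sqrt n$ visits per subject.

Several ingredients come from other problems. Weights that balance a latent variable appear in Bennett and Kallus (2019), Eckles et al. (2020) and Kallus et al. (2021). The product form of the bias of series estimators is familiar from Newey and Robins (2018). Unbiased estimation of approximating polynomials, paired with moment matching, follows Cai and Low (2011) and Wu and Yang (2016). The resolution at which a mixing law can be learned from counts was studied by Hengartner (1997), Vinayak et al. (2019) and Lee and Kennedy (2026). The last paper allows unequal known numbers of trials and, as we do, perturbs by orthogonal polynomials damped at the endpoints. In our problem the exposure is unobserved and depends on the latent variable, and the target involves two unknown functions of that variable.

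Section 2 gives the method and Section 3 the results. Proofs are in the Appendices.

## 2 | METHODS

### 2.1 | Model specification

Subjects $i=1,\dots,n$ are independent and identically distributed, and we omit $i$ when possible. A subject has frailty $Z$, latent curve $U(t)=\mu^*(t,Z)+X(t)$ on $[0,1]$ with $\mathbb E\{X(t)\mid Z\}=0$, and censoring time $C\in[0,1]$. Given $Z$, the potential visits $N^*$ form a Poisson process with intensity
$$mZ\lambda_0(t),\qquad \int_0^1\lambda_0(t)\,dt=1 .$$
The known number $m\ge1$ sets the visit frequency and may depend on $n$. The function $\lambda_0$ is unknown. We write $\Lambda_0$ for both its integral from $0$ and the corresponding measure.

We observe the visits $T_j\le C$, the responses $Y_j=U(T_j)+\epsilon_j$, and an indicator $\delta\le 1(C=1)$ of confirmed completion. Confirmation may come from a closing contact, or simply from a report shortly after time $1$. The time $C$ is not otherwise observed. Subjects with no visits are counted in $n$.

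The targets are $\mu(t)=\mathbb E\,U(t)$ and $\sigma(t,t')=\operatorname{cov}\{U(t),U(t')\}$. Put $\Gamma^*(t,t',z)=\mathbb E\{U(t)U(t')\mid Z=z\}$ and $\Gamma=\sigma+\mu\otimes\mu$. The constants $a,b,B,\alpha,\beta,p$ used below are those of Section 3.2.

Weighting by the inverse number of visits is not enough, even when $C\equiv1$. That weight times the number of visits is zero for a subject who is never seen. Equation (4) of Weaver et al. (2023) therefore gives the limit
$$\mathbb E\{\mu^*(t,Z)(1-e^{-mZ})\}\big/\mathbb E(1-e^{-mZ}),$$
which generally differs from $\mu(t)$. Our weights represent unseen subjects as well as dropouts.

### 2.2 | Estimation of mean function

Split the subjects into two halves, with sample averages $\mathbb P_1$ and $\mathbb P_2$. Label each visit, by an independent fair coin, as a *counting visit* or an *outcome visit*. Given $Z$, the two types of potential visit are independent Poisson processes. Averaging the final estimators over the coins can only reduce their risk.

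Let $M$ be the number of observed outcome visits, and let $R=\delta\,1(M\ge2)$. Only responses of subjects with $R=1$ are used. Each such subject receives a weight $W$, defined in Section 2.4.

Divide $[0,1]$ into $K=\lceil (nm^2)^{1/(2p+2)}\rceil$ equal cells. Let $\Psi(t)\in\mathbb R^{2K}$ collect $L^2$-orthonormal bases of the linear functions on each cell. With sums over outcome visits, define
$$\bar H=\mathbb P_2\Big\{\frac{RW}{M}\sum_j\Psi(T_j)\Psi(T_j)^{\mathsf T}\Big\},\qquad \hat b_1=\mathbb P_2\Big\{\frac{RW}{M}\sum_jY_j\Psi(T_j)\Big\}.$$
Terms with $R=0$ are zero. Obtain $\hat H$ by clipping the eigenvalues of each $2\times2$ diagonal block of $\bar H$ to $[1/B,B]$. The estimator $\hat\mu(t)$ is $\Psi(t)^{\mathsf T}\hat H^{-1}\hat b_1$, truncated to $[-B,B]$. Apart from clipping and truncation, it solves the least squares normal equations with weights $R_iW_i/M_i$.

### 2.3 | Estimation of covariance function

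With the same $W$, put
$$\hat b_2=\mathbb P_2\Big\{\frac{RW}{M(M-1)}\sum_{j\ne j'}Y_jY_{j'}\Psi(T_j)\Psi(T_{j'})^{\mathsf T}\Big\},$$
$$\hat\sigma(t,t')=\Psi(t)^{\mathsf T}\hat H^{-1}\hat b_2\hat H^{-1}\Psi(t')-\hat\mu(t)\hat\mu(t').$$

### 2.4 | Selection of weights

We group the subjects with $R=0$ by how long they are known to have stayed. For each group, we reweight the subjects with $R=1$ to match its frailty distribution, as finely as its visits permit.

For $u>0$, let $\ell_n(u)$ be the positive solution of
$$\ell\log(1+\ell/u)=\log n. \tag{1}$$
For $1\le k\le k_n=\lceil\log_2(me^{\sqrt{\log n}})\rceil$ and a small constant $\eta\in(0,1/2]$, set
$$q_k=2^{-k},\qquad I_k=(q_k,2q_k],\qquad u_k=mq_k,\qquad L_k=\lfloor\eta\,\ell_n(u_k)\rfloor .$$
Let $N_k$ and $N_k'$ be the numbers of counting visits observed in $[0,q_k]$ and $I_k$. Given $Z$, the uncensored version of $N_k$ is Poisson with mean $u_kV_k$, where
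$$V_k=\rho_kZ,\qquad \rho_k=\Lambda_0(q_k)/(2q_k)\in[1/(2B),B/2].$$
Define a linear map on polynomials by
$$\mathsf T_k[x^j]=N_k(N_k-1)\cdots(N_k-j+1)/u_k^j .$$
For a subject who stays until $q_k$, $\mathsf T_k[P]$ is conditionally unbiased for $P(V_k)$.

Let $\phi_l(x)=\cos[l\arccos\{2x/(bB)-1\}]$ be the Chebyshev polynomials on $J=[0,bB]$. We identify $P=\sum_{l<L_k}P_l\phi_l$ with its coefficient vector.

Let $S$ be the time of the last observed outcome visit, and let $D_k=1(R=0,M\ge1,S\in I_k)$. Among the visits of first-half subjects with $\delta=1$, let $\hat\Lambda(I)$ be the fraction lying in the interval $I$, clipped to $[|I|/B,B|I|]$, with $0/0=0$. For $0\le l,l'<L_k$, define
$$\hat G_{k,ll'}=\mathbb P_1\{R\,\mathsf T_k[x\phi_l\phi_{l'}]\},$$
$$\hat v_{k,l}=\mathbb P_1\{D_k\mathsf T_k[x\phi_l]\}+\frac{\hat\Lambda([0,q_k])}{u_k}\,\mathbb P_1\Big[1(M=0)\Big\{\frac{N_k'}{\hat\Lambda(I_k)}-\frac{N_{k-1}'}{\hat\Lambda(I_{k-1})}\Big\}\mathsf T_k[\phi_l]\Big]. \tag{2}$$
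The term with index $k-1$ is omitted for $k=1$. Every nonzero summand comes from a subject known to have stayed beyond $q_k$. This is why $C$ is not needed.

For $\alpha,\beta>1/2$, fix an integer $r>\alpha\vee\beta$ and let $\kappa=\frac12\min(\alpha-\frac12,\beta-\frac12,1)$. For $\gamma\in\{\alpha,\beta\}$ and $L=L_k$, define
$$[P]^2=\sum_{l<L}\Big(\frac{1+l}{L}\Big)^{2r}P_l^2,\qquad |P|_\gamma^2=\sum_{l<L}(1+l)^{1+2\kappa}P_l^2+L^{2\gamma}[P]^2,$$
and let $|y|_\beta^*=\sup\{Q^{\mathsf T}y:|Q|_\beta\le1\}$. With a large constant $A_0$, the weights are
$$\hat P_k=\operatorname*{arg\,min}_{|P|_\alpha\le A_0q_k}|\hat G_kP-\hat v_k|_\beta^*,\qquad W=1+\sum_{k=1}^{k_n}\mathsf T_k[\hat P_k]. \tag{3}$$
Ties in this convex program are broken by the smallest Euclidean norm. A closed-form alternative, which does not involve $\alpha$ or $\beta$, is
$$\hat P_k=\{(\hat G_k)_++n^{-1/4}\mathrm{Id}\}^{-1}\hat v_k, \tag{4}$$
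where $(\cdot)_+$ replaces negative eigenvalues by zero.

## 3 | THEORETICAL PROPERTIES

### 3.1 | Notation

For a function on an interval and $\gamma>0$, the Hölder–Zygmund norm is
$$\|g\|_\gamma=\sup|g|+\sup_{h>0,\,z}h^{-\gamma}|\nabla_h^{\lfloor\gamma\rfloor+1}g(z)|,$$
where $\nabla_h$ is the forward difference. For noninteger $\gamma$ it is equivalent to the usual Hölder norm. For integer $\gamma$ it is weaker.

We write $|\cdot|$ for the Euclidean or Frobenius norm. Constants in $\lesssim$ and $\asymp$ depend only on $a,b,B,\alpha,\beta,p$ and the tuning constants. All statements are for $n\ge n_0$, where $n_0$ depends on the same quantities and not on $m$.

### 3.2 | Minimax rates for the mean and covariance functions

**Assumption 1.** $Z\in[a,b]$ with $0<a<b<\infty$, and $1/B\le\lambda_0\le B$. Given $Z$, the objects $(C,\delta)$, $U$ and $N^*$ are mutually independent. The errors are i.i.d. and independent of everything else, with mean zero and variance at most $B$.

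**Assumption 2.** Given $Z=z$, $C$ has a subdensity $f(c,z)$ on $[0,1)$ with $\sup_c\|f(c,\cdot)\|_\alpha\le B$. The function $\pi_1(z)=\mathbb P(\delta=1\mid Z=z)$ satisfies $\pi_1\ge1/B$ and $\|\pi_1\|_\alpha\le B$.

**Assumption 3.** For all $t,t'$, the quantities $\|\mu^*(t,\cdot)\|_\beta$, $\|\Gamma^*(t,t',\cdot)\|_\beta$ and $\mathbb E\{U(t)^4\mid Z\}$ are at most $B$.

**Assumption 4.** The functions $\mu$ and $\sigma$ have usual Hölder norms of order $p\in(1,2]$ at most $B$.

**Assumption 5.** $Z$ has a density on $[a,b]$ with values in $[1/B,B]$.

No smoothness is required of $\lambda_0$, of the frailty density, or of $f(c,z)$ in $c$. The lower bound on $\pi_1$ is a positivity condition. Let $s=\alpha+\beta$ and
$$\Delta_{n,m}=\int_0^1\{1+\ell_n(mc)\}^{-s}\,dc. \tag{5}$$

**Theorem 1.** *Suppose that Assumptions 1–5 hold with $\alpha,\beta>1/2$. Use the weights (3), with $\eta$ sufficiently small and $A_0$ sufficiently large. Then, for every $m\ge1$,*
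$$\mathbb E\int(\hat\mu-\mu)^2+\mathbb E\iint(\hat\sigma-\sigma)^2\lesssim n^{-1}+\Delta_{n,m}^2 .$$

**Theorem 2.** *Let $\alpha,\beta>0$, and let $B$ exceed a constant depending on $a,b,\alpha,\beta,p$. For every $m\ge1$,*
$$\inf_{\tilde\mu}\sup\mathbb E\int(\tilde\mu-\mu)^2\gtrsim n^{-1}+\Delta_{n,m}^2,\qquad \inf_{\tilde\sigma}\sup\mathbb E\iint(\tilde\sigma-\sigma)^2\gtrsim n^{-1}+\Delta_{n,m}^2 .$$
*The suprema are over laws satisfying Assumptions 1–5. The infima are over all estimators, including those that know $\lambda_0$ and observe every $C_i$.*

Formula (5) has a simple interpretation. Subjects who leave at time $c$ have had about $mc$ visits, which reveal their frailty distribution at resolution $1/\ell_n(mc)$. An unresolved feature causes bias only if it occurs in both the dropout law and the outcome. This gives the exponent $\alpha+\beta$, and the integral adds the losses over departure times.

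### 3.3 | Phase transitions

**Corollary 1.** *Under Assumptions 1–5, with $\alpha,\beta>1/2$ and $B$ as in Theorem 2, both minimax risks are of order $n^{-1}+\Delta_{n,m}^2$, whether or not dropout times are observed. Here*
$$\Delta_{n,m}\asymp\begin{cases}\left\{\dfrac{\log(em^{-1}\log n)}{\log n}\right\}^{s},& m\le\log n,\\[3mm] (m\log n)^{-s/2},& m>\log n,\ s<2,\\[1mm] \dfrac{\log(em/\log n)}{m\log n},& m>\log n,\ s=2,\\[3mm] m^{-1}(\log n)^{1-s},& m>\log n,\ s>2.\end{cases} \tag{6}$$
*The risks are $O(n^{-1})$ if and only if*
$$m\gtrsim n^{1/s}/\log n\quad(s<2),\qquad m\gtrsim n^{1/2}\quad(s=2),\qquad m\gtrsim n^{1/2}(\log n)^{1-s}\quad(s>2).$$

For $s<2$ and large $m$, dropouts throughout follow-up contribute to (5). For $s>2$, the integral is dominated by those who leave after $O(\log n)$ visits.

Under noninformative sampling, order $n^{1/(2p)}$ visits suffice for a mean of smoothness $p$ (Cai & Yuan, 2011). Here $p$ is absent from the rate, and the proof of Theorem 2 uses curves that are infinitely differentiable in time.

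When visits are not too frequent, Assumption 5 and the restriction $\alpha,\beta>1/2$ can be removed, and the smoothness in the frailty need not be known.

**Theorem 3.** *Suppose that Assumptions 1–4 hold with any $\alpha,\beta>0$, and that $1\le m\le n^{1/16}$. Build $W$ from (4), with $\eta$ sufficiently small in terms of $a,b,B$ only. Then the bound of Theorem 1 holds.*

By Theorem 2 this bound is also optimal. It covers fixed $m$, the sampling regime of Weaver et al. (2023).

## 4 | DISCUSSION

Under the assumptions above, subject weights can correct jointly for informative visits and informative dropout, at the optimal rate. The weights constructed here may be negative, and they use early visit counts at several time scales. The limiting resource is the number of visits a subject makes before leaving.

The results require a scalar, time-constant, bounded frailty that explains all dependence between dropout and outcome. When $m>n^{1/16}$, we have not shown that the lower bound is attained if $\alpha\wedge\beta\le1/2$ or if Assumption 5 fails. The tuning constants were chosen for the proofs, and finite-sample performance has not been studied.

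## APPENDIX A | PRELIMINARY RESULTS

We use the following standard facts on compact intervals (DeVore & Lorentz, 1993; Runst & Sickel, 1996).

- $\|fg\|_\gamma\lesssim\|f\|_\gamma\|g\|_\gamma$.
- If $\|f\|_\gamma\lesssim1$ and $f\gtrsim1$, then $\|1/f\|_\gamma\lesssim1$.
- A function extends to a larger interval with comparable norm.
- The best uniform approximation of $f$ by polynomials of degree less than $L$ has error $\lesssim L^{-\gamma}\|f\|_\gamma$.

### A.1 | Order of the rate and proof of Corollary 1

Write $\Delta=\Delta_{n,m}$. The function $\ell_n$ is increasing. Solving (1) for $\ell/u$ gives
$$\ell_n(u)\asymp\frac{\log n}{\log(eu^{-1}\log n)}\quad(u\le\log n),\qquad \ell_n(u)\asymp\sqrt{u\log n}\quad(u\ge\log n).$$
For $m\le\log n$, the first line of (6) follows from monotonicity and the integrability of $\log^s(1/c)$ on $(0,1)$. For $m>\log n$, substituting $u=mc$ gives
$$\Delta\asymp m^{-1}\Big\{(\log n)^{1-s}+\int_{\log n}^m(u\log n)^{-s/2}du\Big\},$$
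which yields the other lines. Solving $\Delta\lesssim n^{-1/2}$ gives the thresholds. Thus Corollary 1 follows from Theorems 1 and 2.

Since $u_k\ge e^{-\sqrt{\log n}}/2$, we have $\ell_n(u_k)\to\infty$ uniformly in $k$ and $m$. Hence $L_k\asymp1+\ell_n(u_k)$. Comparing with the integral (5) over $[q_k/2,q_k]$ and over $[0,1/m]$ gives
$$\sum_kq_kL_k^{-s}\lesssim\Delta,\qquad q_{k_n}\lesssim m^{-1}(\log n)^{-s}\lesssim\Delta. \tag{7}$$

### A.2 | Moments of the Poisson transform

Wherever $\mathsf T_k$ has a nonzero multiplier in Section 2, $N_k$ equals its uncensored version. We use the uncensored version from now on. Given $Z$, it is independent of $(C,\delta,U)$, the outcome visits, and the counting visits after $q_k$.

**Lemma 1.** *There is $A_1=A_1(a,b,B)$ such that*
$$\mathbb E(\mathsf T_k[\phi_l]^2\mid Z)\le\Phi_k(l):=\exp\{A_1l\log(1+l/u_k)\}.$$

*Proof.* The case $l=0$ is trivial. Drop the index $k$. We have
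$$\mathbb E\{(1+y/u)^N(1+y'/u)^N\mid Z\}=\exp\{V(y+y')+Vyy'/u\}.$$
Comparing coefficients gives, for every polynomial $P$,
$$\mathbb E(\mathsf T[P]^2\mid Z)=\sum_{j\ge0}\frac{(V/u)^j}{j!}P^{(j)}(V)^2 .$$

The point $V$ lies in $[a/(2B),bB/2]$, which is interior to $J$. For complex $\zeta$, write $2\zeta/(bB)-1=\cos\vartheta$. Then $|\operatorname{Im}\vartheta|\le A|\zeta-V|$ for a constant $A$. Near $V$ this follows from analyticity of the arccosine, and elsewhere from $|\operatorname{Im}\vartheta|\le|\cos\vartheta|$. Thus $|\phi_l(\zeta)|\le e^{Al|\zeta-V|}$. Cauchy's estimate with radius $j/(Al)$ gives $|\phi_l^{(j)}(V)|\le(eAl)^j$.

The second moment is therefore at most $\sum_{j\le l}y^j/j!$, with $y=A'l^2/u$ for some $A'\ge1$. Taking $w=l/(l+y)$,
$$\sum_{j\le l}y^j/j!\le w^{-l}e^{wy}\le(1+y/l)^{2l}\le(1+l/u)^{2A'l}.\qquad\square$$

Put $\varepsilon=2A_1\eta$. By (1) and the lower bound on $u_k$,
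$$\Phi_k(j)\le n^\varepsilon\ \ (j\le2L_k),\qquad \Phi_k(j)\le e^{A_1}\ \ (j\le\sqrt{u_k}),\qquad u_k^{-2}\lesssim n^\varepsilon. \tag{8}$$

### A.3 | Decomposition of the cohort

Let $\chi_0=0$ and $\chi_k(c)=\Lambda_0(I_k\cap[0,c])/\Lambda_0(I_k)$. Define
$$\pi_R(z)=\mathbb E(R\mid Z=z),\qquad d_k(z)=\mathbb E\big[D_k+1(M=0)\{\chi_k(C)-\chi_{k-1}(C)\}\mid Z=z\big].$$

**Lemma 2.** *We have $\pi_R\gtrsim1$, $\|\pi_R\|_\alpha\lesssim1$, $\|d_k\|_\alpha\lesssim q_k$, $\mathbb E(D_k\mid Z)\lesssim q_k$ and $\mathbb P(M=0\mid Z)\lesssim1/m$. Moreover,*
$$0\le1-\pi_R-\sum_{k\le k_n}d_k\lesssim\Delta .$$

*Proof.* For $y\ge0$, the function $z\mapsto e^{-yz}$ has norm $\|\cdot\|_\alpha\lesssim e^{-ay/2}$. The claims about $\pi_R$ follow from
$$\pi_R(z)=\pi_1(z)\{1-(1+mz/2)e^{-mz/2}\}.$$

Let $\pi_0(z)=\mathbb P(C=1,\delta=0\mid Z=z)$. Assumption 2 gives $\|\pi_0\|_\alpha\lesssim1$. On $\{R=0,M\ge1\}$, the conditional subdensity of $S$ at $t$ is
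$$\frac{mz\lambda_0(t)}2\Big[\int_t^1e^{-mz\{\Lambda_0(c)-\Lambda_0(t)\}/2}f(c,z)\,dc+\pi_0(z)e^{-mz\{1-\Lambda_0(t)\}/2}+\pi_1(z)e^{-mz/2}\Big].$$
Its $\alpha$-norm in $z$ is $\lesssim1+me^{-am(1-t)/(4B)}$. This bound is $O(1)$ for $t\le1/2$ and has bounded integral over $I_1$. Hence $\|\mathbb E(D_k\mid Z=\cdot)\|_\alpha\lesssim q_k$.

Next, $\mathbb P(M=0\mid Z,C)=e^{-mZ\Lambda_0(C)/2}$, whose mean given $Z$ is $O(1/m)$. On $[0,1)$, the function $\chi_k-\chi_{k-1}$ takes values in $[0,1]$ and vanishes outside a set of length at most $3q_k$. At $c=1$ it vanishes unless $k=1$. This gives the bound on $d_k$.

By telescoping, $1-\pi_R-\sum_kd_k$ is the conditional mean of
$$1(R=0,M\ge1,S\le q_{k_n})+1(M=0)\{1-\chi_{k_n}(C)\}.$$
That mean is $O(q_{k_n})$, and (7) applies. $\square$

Fix $k$ and drop it from the notation. For functions of $V=\rho Z$, define
$$\langle g,g'\rangle=\mathbb E\{RVg(V)g'(V)\},\qquad \|g\|^2=\langle g,g\rangle,\qquad h(\rho z)=d_k(z)/\pi_R(z).$$
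Lemma 2 gives $\|h\|_\alpha\lesssim q$. Put $G_{ll'}=\langle\phi_l,\phi_{l'}\rangle$ and $v_l=\langle h,\phi_l\rangle=\mathbb E\{d_k(Z)V\phi_l(V)\}$.

**Lemma 3.**
$$\mathbb E(\hat G_{ll'}-G_{ll'})^2\lesssim\frac{\Phi(l+l'+1)}n,\qquad \mathbb E(\hat v_l-v_l)^2\lesssim\frac{q(1+u^{-2})\Phi(l+1)}n .$$

*Proof.* By the product formula for cosines, $x\phi_l\phi_{l'}$ is a combination of Chebyshev polynomials of degree at most $l+l'+1$, with coefficients of bounded absolute sum. Since $\hat G$ is unbiased, Lemma 1 gives the first bound. Likewise, the first term of (2) is unbiased for $\mathbb E\{D_kV\phi_l(V)\}$ and has variance $\lesssim q\Phi(l+1)/n$.

For $j\in\{k-1,k\}$ with $j\ge1$, put $F_j=1(M=0)N_j'\mathsf T[\phi_l]/u$. Since $\mathbb E(N_j'\mid Z,C,M)=mZ\Lambda_0(I_j)\chi_j(C)/2$,
$$\frac{\Lambda_0(q)}{\Lambda_0(I_j)}\,\mathbb EF_j=\mathbb E\{1(M=0)\chi_j(C)V\phi_l(V)\}.$$
Thus (2) would be unbiased for $v_l$ if $\hat\Lambda$ were replaced by $\Lambda_0$. Lemmas 1 and 2 also give
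$$|\mathbb EF_j|\lesssim m^{-1},\qquad \mathbb EF_j^2\lesssim m^{-1}(1+u^{-1})\Phi(l).$$

Before clipping, $\hat\Lambda(I)/\Lambda_0(I)$ is the ratio of $\mathbb P_1\{\delta N^*(I)\}/\{m\Lambda_0(I)\}$ to $\mathbb P_1\{\delta N^*([0,1])\}/m$. Both have mean $\mathbb E(\delta Z)\gtrsim1$. Their variances are $\lesssim(1+u^{-1})/n$ when $|I|\asymp q$.

When the denominator exceeds half its mean, the error of the ratio is at most a constant times the sum of the two errors. The complementary event has probability $O(1/n)$, and clipping bounds the error there. Hence $\hat\Lambda([0,q])/\hat\Lambda(I_j)$ is bounded and has mean squared error $\lesssim(1+u^{-1})/n$.

The second term of (2) therefore has mean squared error $\lesssim(1+u^{-1})\Phi(l)/(nm)$. Substituting $1/m=q/u$ completes the proof. $\square$

### A.4 | From balance to estimation error

Condition on the first half of the sample. Define
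$$\bar w(z)=\mathbb E(RW\mid Z=z)=\pi_R(z)\Big\{1+\sum_k\hat P_k(\rho_kz)\Big\},$$
$$\mathcal I=\sup_{\|g\|_\beta\le1}\big|\mathbb E[\{\bar w(Z)-1\}g(Z)]\big|,\qquad \Omega=\sup_z\mathbb E(W^2\mid Z=z).$$
Let $\mathcal I_k=\sup_{\|g\|_\beta\le1}|\langle\hat P_k-h,g\rangle|$, computed in block $k$. The map that sends $g$ to $x\mapsto g(x/\rho_k)/x$ is bounded in the $\beta$-norm. Lemma 2 therefore gives
$$\mathcal I\lesssim\Delta+\sum_k\mathcal I_k. \tag{9}$$

**Lemma 4.** *Under Assumptions 1–4, conditionally on the first half,*
$$\mathbb E\int(\hat\mu-\mu)^2+\mathbb E\iint(\hat\sigma-\sigma)^2\lesssim\mathcal I^2+(1+\Omega)\{n^{-1}+(nm^2)^{-p/(p+1)}\}.$$

*Proof.* Put
$$H=\int\Psi\Psi^{\mathsf T}d\Lambda_0,\qquad b_1=\int\mu\Psi\,d\Lambda_0,\qquad b_2=\iint\Gamma(t,t')\Psi(t)\Psi(t')^{\mathsf T}d\Lambda_0(t)\,d\Lambda_0(t').$$
The eigenvalues of $H$ lie in $[1/B,B]$.

*Bias.* Given $Z$, $M$ and $R=1$, the randomly ordered outcome times are i.i.d. with density $\lambda_0$. They, $U$ and $W$ are independent. Thus $\mathbb E\hat b_1$ is $b_1$ with $\mu(t)$ replaced by $\mathbb E\{\bar w(Z)\mu^*(t,Z)\}$, which differs from $\mu(t)$ by at most $B\mathcal I$. The same holds for $\hat b_2$ with $\Gamma^*$. Bessel's inequality gives $|\mathbb E\hat b_j-b_j|\lesssim\mathcal I$ for $j=1,2$. Also $\mathbb E\bar H=\mathbb E\{\bar w(Z)\}H$ and $|\mathbb E\bar w(Z)-1|\le\mathcal I$.

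*Variance.* Let $Q$ count the ordered pairs of a subject's outcome visits that share a cell, including diagonal pairs. Each cell has probability $O(1/K)$, so $\mathbb E(Q^2\mid M,R=1)\lesssim(M+M^2/K)^2$. The kernel $\Psi(t)^{\mathsf T}\Psi(t')$ is $O(K)$ within a cell and zero across cells. Given the times and $Z$, both $Y_j^2$ and $Y_j^2Y_{j'}^2$ with $j\ne j'$ have bounded means.

On expanding squared norms, the summands of $\hat b_1$ and $\hat b_2$ therefore have conditional second moments $\lesssim\Omega KQ/M^2$ and $\lesssim\Omega(KQ/M^2)^2$. Since $\mathbb E(RM^{-2}\mid Z)\lesssim m^{-2}$,
$$\mathbb E|\hat b_j-b_j|^2\lesssim\mathcal I^2+\Omega n^{-1}(1+K/m)^2,\qquad j=1,2.$$
The same bound holds for each diagonal block of $\bar H-H$. Indeed, its summand has norm $\lesssim R|W|KM'/M$, where $M'$ is the number of outcome visits in that cell. Clipping is the Frobenius projection onto a convex set containing the block of $H$, so the bound also holds for the blocks of $\hat H-H$.

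*Conclusion.* Let $\theta=H^{-1}b_1$ and $\Theta=H^{-1}b_2H^{-1}$. These are the coefficients of the projections of $\mu$ in $L^2(\Lambda_0)$ and of $\Gamma$ in $L^2(\Lambda_0\otimes\Lambda_0)$. By Assumption 4, the squared approximation errors are $O(K^{-2p})$. The blocks of $\theta$ and $\Theta$ have norms $O(K^{-1/2})$ and $O(K^{-1})$. Now use the bounded operator norms of $\hat H$ and $\hat H^{-1}$ in
$$\hat H^{-1}\hat b_1-\theta=\hat H^{-1}\{\hat b_1-b_1+(H-\hat H)\theta\},$$
$$\hat H^{-1}\hat b_2\hat H^{-1}-\Theta=\hat H^{-1}\{\hat b_2-b_2+(H-\hat H)\Theta H+\hat H\Theta(H-\hat H)\}\hat H^{-1}.$$
Summing over blocks bounds the risks for $\mu$ and $\Gamma$ by a constant times
$$\mathcal I^2+K^{-2p}+\Omega n^{-1}(1+K/m)^2.$$
Truncation does not increase the error of $\hat\mu$, and it ensures $\|\hat\mu\otimes\hat\mu-\mu\otimes\mu\|_{L^2}\le2B\|\hat\mu-\mu\|_{L^2}$. Inserting $K$ gives the claim. $\square$

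## APPENDIX B | PROOFS OF THEOREMS 1 AND 3

Fix a block. Extend a function $g$ from $[\rho a,\rho b]$ to $J$, and let $g_L$ be its best uniform approximation of degree less than $L$. For $\gamma>0$,
$$\sup|g-g_L|\lesssim L^{-\gamma}\|g\|_\gamma,\qquad |g_L|\lesssim\|g\|_\gamma. \tag{10}$$
For $1\le j\le L$, Parseval's identity bounds the sum of the squared coefficients of $g_L$ with index at least $j$ by $2\sup|g_L-g_j|^2\lesssim j^{-2\gamma}\|g\|_\gamma^2$. In the setting of Theorem 1, $1+2\kappa<2\gamma<2r$ for $\gamma\in\{\alpha,\beta\}$. Dyadic summation then gives the first inequality below, and the others follow from the definitions:
$$|g_L|_\gamma\lesssim\|g\|_\gamma,\qquad [P]\le L^{-\gamma}|P|_\gamma,\qquad |P|_\gamma\le\sqrt2L^\gamma|P|. \tag{11}$$

The matrix $G$ is badly conditioned because $V$ occupies only part of $J$. The next lemma replaces a lower bound on its eigenvalues.

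**Lemma 5.** *Under the conditions of Theorem 1, every polynomial $P$ of degree less than $L$ satisfies $\|P\|\lesssim|GP|+[P]$.*

*Proof.* Use the angle $\vartheta=\arccos\{2x/(bB)-1\}$, so that $P=\sum_lP_l\cos l\vartheta$. Its Sobolev $H^r(0,\pi)$ norm is $\lesssim L^r[P]$.

The range of $V$ becomes an interval $E$ whose length and distance from $\{0,\pi\}$ are bounded below. By Assumption 5 and Lemma 2, $\|\cdot\|$ is equivalent to the $L^2(E)$ norm.

There is a linear extension operator from $E$ that is bounded on both $L^2$ and $H^r$ (Stein, 1970, Chapter VI). After multiplication by a smooth cutoff, it produces functions compactly supported in $(0,\pi)$. Its bounds are uniform in $E$ by rescaling.

Extend $P|_E$ in this way, and let $Q$ consist of the first $L$ terms of the cosine series of the extension. Then $|Q|\lesssim\|P\|$ and $\|P-Q\|\lesssim[P]$. Hence
$$\|P\|^2=Q^{\mathsf T}GP+\langle P,P-Q\rangle\lesssim\|P\|\,(|GP|+[P]).\qquad\square$$

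**Lemma 6.** *Under the conditions of Theorem 1, some polynomial $P^*$ of degree less than $L$ satisfies*
$$|P^*|_\alpha\lesssim q,\qquad \|P^*-h\|\lesssim qL^{-\alpha},\qquad |GP^*-v|_\beta^*\lesssim qL^{-s}.$$
*The constants do not depend on $A_0$.*

*Proof.* By (10), (11) and Lemma 5, every $Q$ of degree less than $L$ satisfies
$$|\langle h-h_L,Q\rangle|\lesssim qL^{-\alpha}|GQ|+qL^{-s}|Q|_\beta .$$
By the Hahn–Banach theorem, a linear functional bounded by a sum of two seminorms is a sum of two functionals bounded by the respective seminorms. The first functional here has the form $Q\mapsto P'^{\mathsf T}GQ$, with $|P'|\lesssim qL^{-\alpha}$.

Put $P^*=h_L+P'$. The second functional is then $Q\mapsto Q^{\mathsf T}(v-GP^*)$, which proves the third claim. The first two follow from (10), (11) and $\|P'\|\lesssim|P'|$, which holds by Assumption 5. $\square$

### Proof of Theorem 1

Choose $A_0$ so that $P^*$ is feasible in (3). Choose $\eta$ so that $\varepsilon\le\min(\kappa,p-1)/(4p)$.

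*Step 1: stochastic error.* Split the following sum according to whether $l+l'+1\le\sqrt u$. By (8),
$$\sum_{l,l'<L}\frac{\Phi(l+l'+1)}{\{(1+l)(1+l')\}^{1+2\kappa}}\lesssim1+n^\varepsilon u^{-\kappa}. \tag{12}$$
Set $\Xi_k=1+n^\varepsilon u^{-\kappa/2}$ and
$$\mathcal E=\sup_{|P|_\alpha\le A_0q}|(\hat G-G)P-(\hat v-v)|_\beta^* .$$
Cauchy–Schwarz, Lemma 3 and (12) give
$$\mathbb E\mathcal E^2\lesssim n^{-1}q(1+u^{-2})(1+n^\varepsilon u^{-\kappa})\lesssim q\,\Xi_k^2/n .$$
The last step uses (8) when $u<1$. Lemma 1, (12) and the constraint in (3) also give
$$\{\mathbb E(\mathsf T[\hat P]^2\mid Z,\hat P)\}^{1/2}\le\sum_l|\hat P_l|\Phi(l)^{1/2}\lesssim q\,\Xi_k. \tag{13}$$

*Step 2: balance within a block.* Put $\zeta=qL^{-s}+\mathcal E$. The definition of $\hat P$ and Lemma 6 give
$$|G\hat P-v|_\beta^*\le|GP^*-v|_\beta^*+2\mathcal E\lesssim\zeta .$$
Hence $|G(\hat P-P^*)|_\beta^*\lesssim\zeta$. By (11),
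$$|G(\hat P-P^*)|\lesssim L^\beta\zeta,\qquad [\hat P-P^*]\lesssim qL^{-\alpha}\le L^\beta\zeta .$$
Lemmas 5 and 6 now give $\|\hat P-h\|\lesssim L^\beta\zeta$. For $\|g\|_\beta\le1$, (10) and (11) imply
$$|\langle\hat P-h,g\rangle|\le|g_L|_\beta\,|G\hat P-v|_\beta^*+\|\hat P-h\|\,\|g-g_L\|\lesssim\zeta .$$
Thus $(\mathbb E\mathcal I_k^2)^{1/2}\lesssim q_kL_k^{-s}+\Xi_k\sqrt{q_k/n}$.

*Step 3: summation.* Since $u_k=mq_k$ and $\kappa\le1/2$,
$$\sum_k\sqrt{q_k}\,\Xi_k\lesssim\Xi:=1+n^\varepsilon m^{-\kappa/2}.$$
By (7), (9) and (13), $\mathbb E\mathcal I^2\lesssim\Delta^2+\Xi^2/n$ and $\Omega\lesssim\Xi^2$. Lemma 4 bounds the total risk by a constant times
$$\Delta^2+\Xi^2\{n^{-1}+(nm^2)^{-p/(p+1)}\}.$$
If $m\ge n^{1/(2p)}$, then $\Xi\le2$ and the expression in braces is at most $2/n$. If $m<n^{1/(2p)}$, then
$$n^{-1}\le(nm^2)^{-p/(p+1)}\le m^{-2}n^{-(p-1)/p}.$$
Since $\Xi^2\lesssim n^{2\varepsilon}$, the second term of the risk bound is then $\lesssim m^{-2}n^{-(p-1)/(2p)}$. This is $\lesssim\Delta^2$ by (7). $\square$

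### Proof of Theorem 3

Choose $\eta$ so that $\varepsilon\le1/100$, and put $\tau=n^{-1/4}$. The polynomial $P_\tau=(G+\tau\,\mathrm{Id})^{-1}v$ minimizes $\|h-P\|^2+\tau|P|^2$. Comparison with $h_L$ gives
$$\|h-P_\tau\|\lesssim q(L^{-\alpha}+n^{-1/8}),\qquad |P_\tau|\lesssim qn^{1/8}.$$
For $\|g\|_\beta\le1$, the normal equations and (10) yield
$$|\langle h-P_\tau,g\rangle|=|\langle h-P_\tau,g-g_L\rangle+\tau P_\tau^{\mathsf T}g_L|\lesssim q(L^{-s}+n^{-1/8}).$$

Since $G$ is positive semidefinite, $|\hat G_+-G|\le|\hat G-G|$. Also
$$\hat P-P_\tau=(\hat G_++\tau\,\mathrm{Id})^{-1}\{\hat v-v-(\hat G_+-G)P_\tau\}.$$
Lemma 3 and (8) give $(\mathbb E|\hat P-P_\tau|^2)^{1/2}\lesssim\sqrt q\,Ln^{\varepsilon-1/8}$.

We have $\sup_J|P|\le\sum_l|P_l|\le\sqrt L|P|$ and $L\lesssim\sqrt m\log n$. Summing over blocks with (7), (9) and Lemma 1 gives
$$(\mathbb E\mathcal I^2)^{1/2}\lesssim\Delta+m^{3/4}(\log n)^{3/2}n^{\varepsilon-1/8},\qquad \mathbb E\Omega\lesssim m^{1/2}(\log n)\,n^{1/4+\varepsilon}.$$

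The expression in braces in Lemma 4 is at most $2n^{-1/2}$. For $m\le n^{1/16}$, the inequalities $7/64+\varepsilon<1/8$ and $5/32+\varepsilon<1/4$ show that every term of the risk other than $\Delta^2$ is at most of order $m^{-2}$ times a negative power of $n$. The result follows from (7). $\square$

## APPENDIX C | PROOF OF THEOREM 2

We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two sample laws have total variation distance bounded away from one, the minimax squared error is at least a constant times the squared distance between their targets.

*Step 1: oscillating functions.* Write $z=(a+b)/2+(b-a)x/2$ with $x=\cos\vartheta$ and $\vartheta\in[0,\pi]$. Fix an integer $r>\alpha\vee\beta$. For powers of two $L\ge4r+4$, define
$$\psi_L=\sin^{2r+1}\vartheta\,\cos L\vartheta,\qquad \tilde\psi_L=\sin^{2r}\vartheta\,\cos L\vartheta,\qquad g=\sum_LL^{-\beta}\tilde\psi_L .$$
Each application of $d/dx=-(\sin\vartheta)^{-1}d/d\vartheta$ lowers the power of the sine by at most two and contributes a factor $O(L)$. For $j\le r$, the $j$th derivatives of $\psi_L$ and $\tilde\psi_L$ are therefore $O(L^j)$. Their $j$th differences with step $h$ are $O\{1\wedge(Lh)^j\}$. It follows that $\|\psi_L\|_\alpha\lesssim L^\alpha$ and, by summing two geometric series, that $\|g\|_\beta\lesssim1$.

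An even power $\sin^{2j}\vartheta$ is a cosine polynomial of degree $2j$. Orthogonality of cosines gives
$$\int_{-1}^1\psi_L\,dx=0,\qquad \int_{-1}^1\psi_Lg\,dx=\frac{L^{-\beta}}2\int_0^\pi\sin^{4r+2}\vartheta\,d\vartheta. \tag{14}$$

*Step 2: counts do not reveal these oscillations.* We claim that, for a large constant $A\ge4r+4$ and every $u>0$, the condition $L\ge A\{1+\ell_n(u)\}$ implies
$$\sum_{j\ge0}\Big|\int_{-1}^1\psi_L\,e^{-uz}\frac{(uz)^j}{j!}\,dx\Big|\le\pi n^{-2}. \tag{15}$$
For signs $e_j$, the entire function $F(z)=\sum_je_je^{-uz}(uz)^j/j!$ satisfies $|F(z)|\le\exp\{u(|z|-\operatorname{Re}z)\}$. Moreover,
$$\int_{-1}^1\psi_LF\,dx=\frac12\int_{-\pi}^{\pi}\sin^{2r+2}\vartheta\;e^{iL\vartheta}F\{z(\vartheta)\}\,d\vartheta .$$
The integrand is entire and periodic, so we may move the path to $\operatorname{Im}\vartheta=y>0$.

On that line, $|z|-\operatorname{Re}z\le A_2(\cosh y-1)$ for some $A_2=A_2(a,b)$. To see this, suppose first that $(b-a)(\cosh y-1)\le a$. Then $\operatorname{Re}z\ge a/2$, so $|z|-\operatorname{Re}z\le(\operatorname{Im}z)^2/a\lesssim\cosh y-1$. Otherwise, $|z|-\operatorname{Re}z\le2|z|\lesssim\cosh y\lesssim\cosh y-1$.

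The integral is therefore bounded in absolute value by
$$\pi\exp\{-(L-2r-2)y+A_2u(\cosh y-1)\}.$$
Take $\ell=\ell_n(u)$ and $y=\log(1+\ell/u)$. Then $\ell y=\log n$ and
$$u(\cosh y-1)=\frac\ell2\cdot\frac{\ell/u}{1+\ell/u}\le\frac{\log n}2,\qquad (L-2r-2)y\ge\frac A2\log n .$$
Thus (15) holds once $A\ge A_2+4$.

*Step 3: two cohorts.* For $0<c\le1/2$, let $L(c)$ be the smallest power of two that is at least $A\{1+\ell_n(mc)\}$, and put $\varphi_c=L(c)^{-\alpha}\psi_{L(c)}$. Put $\varphi_c=0$ for other $c$. Let $\lambda_0\equiv1$ and $\delta=1(C=1)$, and fix any admissible error law.

Define two laws $\mathbb P_\pm$ of $(Z,C)$ relative to the uniform law of $z$ on $[a,b]$. Each has mass $1/2$ at $C=1$ and subdensity
$$\{1\pm\epsilon_0\varphi_c(z)\}/2,\qquad 0\le c<1,$$
where $\epsilon_0>0$ is a small constant. These are probability laws by (14). The density of $Z$ relative to the uniform law is $1\pm(\epsilon_0/2)\int\varphi_c\,dc$. It lies in $[1/2,3/2]$ and has bounded $\alpha$-norm. Dividing by it verifies Assumption 2, and Assumption 5 also holds.

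Fix a nonzero, infinitely differentiable function $\omega$ that vanishes on $[0,1/2]$. Under both laws let
$$U(t)=\xi\,\omega(t),\qquad \xi\mid Z\sim\operatorname{Bernoulli}\{1/4+\epsilon_0g(Z)\},$$
with $\epsilon_0\sup|g|\le1/8$ and with the independence required by Assumption 1. All five assumptions hold for large $B$.

On $\{C>1/2\}$, the two joint laws of all variables coincide. On $\{C\le1/2\}$, the responses are pure noise, and the visit times are uniform given $C$ and their number. Only $C$ and that number can then distinguish the laws. By (15) with $u=mc$, the total variation distance is $O(n^{-2})$ for one subject and $O(n^{-1})$ for the sample, even when $C$ is observed.

*Step 4: separation.* Put $\theta_\pm=\mathbb P_\pm(\xi=1)\in[1/8,3/8]$. By (14) and monotonicity of $\ell_n$,
$$\theta_+-\theta_-=\frac{\epsilon_0^2}2\int_0^{1/2}\!\int_{-1}^1\varphi_c\,g\,dx\,dc\asymp\int_0^{1/2}L(c)^{-s}dc\gtrsim\Delta .$$
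The targets are $\mu_\pm=\theta_\pm\omega$ and $\sigma_\pm=\theta_\pm(1-\theta_\pm)\,\omega\otimes\omega$. The derivative of $\theta(1-\theta)$ is at least $1/4$ on $[1/8,3/8]$. Both minimax risks are therefore $\gtrsim\Delta^2$.

Finally, set $\epsilon_0=0$ and let $\xi$ have success probability $1/4$ or $1/4+n^{-1/2}/8$. Even if all the $\xi_i$ are revealed, the Kullback–Leibler divergence between the sample laws is bounded, so their total variation distance is bounded away from one. Both targets differ by order $n^{-1/2}$, so both risks are also $\gtrsim n^{-1}$. $\square$
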